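\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EMD}{\mathrm{EMD}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tight Approximability of $t$-Closeness via Balanced Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of making a table \textit{$t$-close} while suppressing as few cells as possible. The rows must be grouped so that, in every group, the distribution of the sensitive attribute is within earth mover's distance $t$ of the base rates. Liang and Yuan proved this problem NP-hard in 2013, asked for an approximation algorithm, and suggested that the best ratio might be $O(\log n)$ for $n$ rows. We answer their question for every fixed rational $t\in(0,1)$. For a categorical attribute with $K$ equidistant values and a table with $m$ quasi-identifiers, we give a deterministic polynomial-time $O(mK/t^4)$-approximation. Unless P${}={}$NP, neither the exponent of $m$ nor that of $K$ can be lowered, and no ratio $n^{1-\epsilon}$ is possible even with one quasi-identifier. We also prove $n^{1-\epsilon}$-hardness for numerical attributes, and for general metrics even when the threshold may be exceeded by a constant. Our algorithms treat the suppressed rows as a cohort to be collected by balanced filtering.
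\end{abstract}

\section{Introduction}
\label{sec:introduction}
An organization that publishes records about individuals usually has to limit what a reader can learn about any one of them. Removing names is not enough, because columns such as age and postal code, the \emph{quasi-identifiers}, can be matched against public information. The \emph{$t$-closeness} principle of Li, Li, and Venkatasubramanian \cite{LLV} asks that these columns be blurred until every set of indistinguishable rows has nearly the same distribution of sensitive values as the whole table.

Suppose that a hospital releases diagnoses, and that one disease is over-represented in one postal code. The hospital can hide the postal code of a few of the affected patients. Those patients now form a group of their own, which is more revealing than the one they left. Other patients must therefore be hidden along with them, and removing these patients from their groups can create new violations. How close to the minimum amount of suppression can an efficient algorithm come?

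Our approach comes from the balanced filtering method of Deng, Diana, Kearns, and Roth \cite{DDKR}. They represent each leaf of a decision tree by its distribution of sensitive values, split leaves subject to a bound on disclosure, and accept members of each leaf at a rate chosen to make the accepted cohort match a target. This is possible whenever the target lies in the convex hull of the leaves. We take the leaves to be the sets of rows with identical quasi-identifiers, and the cohort to be the rows that we suppress. We then need two things: (1) what remains of each leaf must be $t$-close, and (2) the cohort must be $t$-close. The base rates always lie in the convex hull of the leaves, so a \emph{fractional} cohort is easy to balance. The difficulty is to do so with few \emph{whole} rows.

\subsection{Related Work}
Meyerson and Williams \cite{MW} began the complexity study of minimum suppression with $k$-anonymity, for which an $O(k)$-approximation is known \cite{Agg}. Xiao, Yi, and Tao \cite{XYT} gave an $\ell m$-approximation for $\ell$-diversity. We borrow their reduction from suppressed cells to suppressed rows, and their outline of trimming each group and then repairing the removed rows.

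The closest work is that of Liang and Yuan \cite{LY}. They prove that optimal $t$-closeness is NP-hard for every constant $t\in[0,1)$ and give exact exponential-time and fixed-parameter algorithms. They single out polynomial-time approximation as their most interesting open problem, conjecturing that the best ratio depends on $n$, with $O(\log n)$ as an example. To our knowledge, no nontrivial ratio has been proved since, and no super-constant lower bound for a fixed $t$. The practical methods \cite{LLV,SABRE,SDSM} have no approximation guarantee, and the randomized method of \cite{RFD} enforces closeness only on average.

From \cite{DDKR} we take the convex hull view of acceptance rates, the relaxation to randomized splits over an oracle, and the plan of moving greedily toward a target. That paper does not consider suppression, and we do not use its theorems. We also use two classical arguments: the sparsity of basic solutions behind the Shapley--Folkman lemma \cite{Starr}, and the choice of a step at an obtuse angle to the current error, as in \cite{Blackwell}.

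\subsection{Limitations and Discussion}
We make two contributions. The first is a pair of algorithms for the equal distance, which is the usual metric for categorical attributes. One has cost at most $m(\OPT+6K^2/t^2)$ (Theorem~\ref{thm:additive}), and the other has ratio $O(mK/t^4)$ (Theorem~\ref{thm:greedy}). The second is a set of lower bounds. The exponents in $mK$ are optimal (Theorem~\ref{thm:equal}), and ratio $n^{1-\epsilon}$ is NP-hard for both the equal and the ordered distance (Theorems~\ref{thm:equal} and~\ref{thm:ordered}). Thus the best ratio does depend on $n$, but the suggested $O(\log n)$ is unattainable. Three points affect how these results should be read.
\begin{itemize}
\item \textbf{The algorithms are specific to the equal distance:} Some restriction is necessary. For general metrics, no ratio polynomial in $m$ and $K$ is possible (Theorem~\ref{thm:general}(a)).
\item \textbf{Most of the lower bounds use groups very near the threshold:} They need not apply to an algorithm that may exceed $t$ by a constant. For general metrics, we show that this freedom does not help (Theorem~\ref{thm:general}(b)).
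\item \textbf{Tightness is for a fixed positive threshold:} We have not optimized the constants or the dependence on $t$, and we do not treat $t=0$.
\end{itemize}

\section{Model and Preliminaries}
\label{sec:preliminaries}
We use the model of \cite{LY}. A table has $n$ rows, each with $m$ quasi-identifiers and a sensitive value in $[K]$. We describe a set of rows by its vector $y\in\mathbb{Z}^K_{\ge0}$ of value counts and write $|y|=\sum_h y_h$. The whole table is $np$, where $p$ is the vector of base rates.

The set $[K]$ carries a metric of diameter $1$, and $\EMD$ is the minimum cost of transporting one distribution to another in that metric. It never exceeds the total variation distance. Under the \emph{equal distance}, all distinct values are at distance $1$, and the two coincide. Under the \emph{ordered distance}, values $i$ and $j$ are at distance $|i-j|/(K-1)$.

\begin{definition}[$t$-Closeness]
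A vector $y\in\mathbb{R}^K_{\ge0}$ is $t$-close if $y=0$ or $\EMD(y/|y|,p)\le t$. A partition of the rows is $t$-close if all of its groups are.
\end{definition}

\begin{definition}[Suppression Cost]
In a partition, each row pays the number of quasi-identifiers that are not constant on its group. $\OPT$ is the least total cost of a $t$-close partition.
\end{definition}

Since $\EMD(\cdot,p)$ is convex, the $t$-close vectors form a convex cone. A \emph{leaf} is a maximal set of rows with identical quasi-identifiers. Let $x_1,\dots,x_L$ be the leaves, and let $\Y_c$ be the set of integer $t$-close vectors $y$ with $0\le y\le x_c$.

\begin{definition}[Filter]
A filter chooses a kept part $y_c\in\Y_c$ for every leaf. Its pool is $R=\sum_c(x_c-y_c)$. The filter is feasible if $R$ is $t$-close, and $r^*$ is the least value of $|R|$ over feasible filters.
\end{definition}

\begin{lemma}[Filters and Partitions, after \cite{XYT}]
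\label{lem:filter}
A feasible filter gives a $t$-close partition of cost at most $m|R|$. Conversely, in any $t$-close partition, the rows of positive cost are the pool of a feasible filter. In particular, $r^*\le\OPT$.
\end{lemma}
\begin{proof}
For the first claim, use the kept parts and the pool as groups. For the second, a group has cost zero exactly when it lies in one leaf. Merge such groups within each leaf, and merge all other groups into the pool. Merging preserves $t$-closeness.
\end{proof}

Thus $\OPT=0$ exactly when every leaf is $t$-close. Returning a single group in all other cases gives the trivial ratio $nm$.

Under the equal distance, we measure violations as follows.
\begin{definition}[Excess]
The excess of $y\in\mathbb{R}^K_{\ge0}$ is
\[
E(y)=\sum_h(y_h-|y|p_h)^+-t|y|=\sum_h(|y|p_h-y_h)^+-t|y|=(1-t)|y|-\sum_h\min(y_h,|y|p_h).
\]
\end{definition}
A vector is $t$-close exactly when its excess is at most $0$. Since $E(y)=\frac12\lVert y-|y|p\rVert_1-t|y|$, the excess is positively homogeneous, subadditive, and $2$-Lipschitz in $\ell_1$. Also, for $Y>0$,
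\begin{equation}
\label{eq:shrink}
|y|\le Y\ \text{ and }\ \sum_h\min(y_h,Yp_h)\ge(1-t)Y\quad\Longrightarrow\quad y\text{ is $t$-close},
\end{equation}
because $\min(y_h,|y|p_h)\ge\frac{|y|}{Y}\min(y_h,Yp_h)$.

We rely on three published results.
\begin{thm}[Optimization and Separation {\cite[Chapter 6]{GLS}}]
\label{thm:gls}
For rational polytopes whose vertices have polynomial bit length, linear optimization and separation are equivalent in polynomial time. Given either oracle, a rational point of the polytope can be written as a convex combination of vertices in polynomial time.
\end{thm}
\begin{thm}[3-Partition \cite{GJ}]
\label{thm:3part}
Given positive integers $a_1,\dots,a_{3q}$ and $b$ in unary, with $b/4<a_i<b/2$ and $\sum_ia_i=qb$, it is NP-hard to decide whether the items can be partitioned into $q$ sets of sum $b$. Each such set is necessarily a triple.
\end{thm}
\begin{thm}[Gap Matching \cite{Petrank}]
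\label{thm:gap}
There is $\sigma\in(0,1)$ such that, given a family of triples on $3k$ elements, it is NP-hard to distinguish whether $k$ of the triples are pairwise disjoint or at most $(1-\sigma)k$ are.
\end{thm}

\section{Computing a Filter from Randomized Splits (LP Approach)}
\label{sec:lp}
In this section and the next, the metric is the equal distance and the rational threshold $t\in(0,1)$ is part of the input. Our first algorithm lets each leaf choose a distribution over kept parts, requires the expected pool to be $t$-close with room to spare, and rounds. It needs two subroutines.

\begin{lemma}[Splitting Oracle]
\label{lem:oracle}
A linear function can be optimized over $\Y_c$ in polynomial time.
\end{lemma}
\begin{proof}
Try each size $Y\le|x_c|$. A vector of that size is $t$-close exactly when $\sum_h\min(ny_h,Ynp_h)\ge(1-t)nY$. The summands are integers with total at most $n^2$. Choose $y_1,\dots,y_K$ by dynamic programming, with the partial size and the partial sum as the state.
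\end{proof}

The next lemma applies even to a vector that lies exactly on the threshold.
\begin{lemma}[Rounding a Leaf]
\label{lem:round}
Given a rational $t$-close vector $0\le y\le x_c$, we can find in polynomial time a vector $\hat y\in\Y_c$ such that $\lVert\hat y-y\rVert_1\le2K$ if $|y|\ge K/t$, and $\lVert\hat y-y\rVert_1\le K/t$ otherwise.
\end{lemma}
\begin{proof}
Let $Y=|y|$. If $Y<K/t$, take $\hat y=0$. Otherwise start from $\hat y=\lceil y\rceil\le x_c$. While $|\hat y|>Y$ and some coordinate has $\hat y_h\ge Yp_h+1$, decrease that coordinate by one. There are at most $K$ decrements, so the error is at most $2K$. Throughout, $\min(\hat y_h,Yp_h)\ge\min(y_h,Yp_h)$.

If we stop with $|\hat y|\le Y$, then \eqref{eq:shrink} applies. If not, then $\hat y_h<|\hat y|p_h+1$ for all $h$, and so $E(\hat y)\le K-t|\hat y|\le0$.
\end{proof}

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE leaves $x_1,\dots,x_L$, threshold $t$
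\STATE Let $\Delta=4K^2/t$. If $\Delta>tn$, pool every row and stop
\STATE Minimize $|R|$ subject to $y_c\in\conv\Y_c$, $R=\sum_c(x_c-y_c)$, and $E(R)\le-\Delta$
\STATE Keeping $R$ fixed, move to a solution with $y_c\in\Y_c$ for all but at most $K$ leaves
\STATE Round the remaining leaves by Lemma~\ref{lem:round}
\RETURN the kept parts
\end{algorithmic}
\caption{Filtering with Randomized Splits}
\label{alg:lp}
\end{algorithm}

\begin{thm}[Additive Guarantee]
\label{thm:additive}
Algorithm~\ref{alg:lp} runs in polynomial time and returns a feasible filter with $|R|\le r^*+6K^2/t^2$. Its cost is therefore at most $m(\OPT+6K^2/t^2)$.
\end{thm}
\begin{proof}
If $\Delta>tn$, then $n<4K^2/t^2$ and we are done. Otherwise let $\lambda=\Delta/(tn)$, and take an optimal filter with kept parts $y_c^*$ and pool $R^*$. Since $0\in\Y_c$, we have $(1-\lambda)y_c^*\in\conv\Y_c$. The resulting pool $(1-\lambda)R^*+\lambda np$ has excess at most $-\lambda tn=-\Delta$. So the program has value at most $r^*+\Delta/t$.

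The excess constraint becomes linear with $K$ auxiliary variables. By Lemma~\ref{lem:oracle} and Theorem~\ref{thm:gls}, we can solve the program and write each $y_c$ as a convex combination of members of $\Y_c$. The coefficients satisfy $L$ normalization equations and $K$ equations that fix $R$. A basic nonnegative solution of this system has at most $L+K$ positive coefficients, so at most $K$ leaves have more than one.

Rounding these leaves moves $R$ by at most $2K^2/t$ in $\ell_1$. The excess is then at most $-\Delta+4K^2/t=0$, and the size is at most $r^*+4K^2/t^2+2K^2/t$.
\end{proof}

\section{Growing a $t$-Close Pool}
\label{sec:greedy}
Algorithm~\ref{alg:lp} may round $K$ leaves at a price of about $K$ rows each. To reach a ratio linear in $K$, we must split fewer leaves fractionally. We do so by first removing the rows that are unavoidable, and then collecting a cohort whose excess is negative enough to pay for them.

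Let $y_c$ be a member of $\Y_c$ of largest size, and put $R_0=\sum_c(x_c-y_c)$ and $r=|R_0|$. Every filter removes at least this many rows from each leaf, so $r\le r^*$. Set
\[
B=32K/t^2,\qquad \rho=(128B+4r)/t^2,\qquad n'=n-r.
\]
If $n<2\rho$, we can afford to pool every row. We therefore assume $n\ge2\rho$, which gives $n'\ge n/2\ge\rho$.

\subsection{Choosing Acceptance Rates}
A few leaves may be far from representative, because each can hold many rows of a rare value. Such rows, however, can be removed from their leaf individually without harming it. We handle them separately.

\begin{definition}[Surplus and Core]
The surplus of leaf $c$ is the integer vector with entries $f_{c,h}=(y_{c,h}-\lceil|y_c|p_h\rceil)^+$. Its core is $u_c=y_c-f_c$, and the average core is $\bar u=\frac1{n'}\sum_cu_c$.
\end{definition}

\begin{definition}[Blocks]
Each nonzero $y_c$ is cut into $k_c=\lceil|y_c|/B\rceil$ identical fractional blocks. A block has size $|y_c|/k_c\le B$ and deviation $(u_c-|y_c|\bar u)/k_c$.
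\end{definition}

The deviations of all blocks sum to zero. Let $\omega_h=p_h+1/K$ and $\langle a,a'\rangle=\sum_ha_ha'_h/\omega_h$. We select blocks one at a time. If $s$ is the total deviation so far, we take any unused block whose deviation $v$ satisfies $\langle s,v\rangle\le0$. We stop once the total size $W$ is at least $\rho$.

The \emph{acceptance rate} $\lambda_c$ is the fraction of the blocks of leaf $c$ that were selected. The \emph{cohort} is $w=\sum_c\lambda_cy_c$, so that $|w|=W$ and $\sum_c\lambda_cu_c=W\bar u+s$.

\begin{lemma}[Balancing the Cores]
\label{lem:cores}
The selection stops with $\rho\le W<\rho+B$ and $\lVert s\rVert_1\le tW/4$.
\end{lemma}
\begin{proof}
While $W<\rho\le n'$, some blocks are unused. Their deviations sum to $-s$, so one of them has $\langle s,v\rangle\le0$.

Consider a block of size $\beta$. Its deviation is the difference of the nonnegative vectors $u_c/k_c$ and $\beta\bar u$, each of total mass at most $\beta$. Moreover, $u_{c,h}/k_c\le Bp_h+1\le B\omega_h$ and $\beta\bar u_h\le Bnp_h/n'\le2B\omega_h$. Hence $\lVert v\rVert_1\le2\beta$ and $|v_h|\le2B\omega_h$, which give $\langle v,v\rangle\le4B\beta$.

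By the selection rule, each step increases $\langle s,s\rangle$ by at most $\langle v,v\rangle$. Since $\sum_h\omega_h=2$, Cauchy--Schwarz gives $\lVert s\rVert_1^2\le2\langle s,s\rangle\le8BW\le t^2W^2/16$.
\end{proof}

Next we fill the cohort's shortfalls from the unused surplus. Let
\begin{equation}
\label{eq:fill}
\phi_h=\min\Big\{(Wp_h-w_h)^+,\ \sum_c(1-\lambda_c)f_{c,h}\Big\}.
\end{equation}
Write $\phi_h=\sum_c\phi_{c,h}$ with $0\le\phi_{c,h}\le(1-\lambda_c)f_{c,h}$, exhausting each leaf's supply before using the next.

\begin{lemma}[Progress via Surplus]
\label{lem:fill}
We have $|\phi|\le tW$ and $E(w+\phi)\le r-\frac34t^2W$. Moreover, $(1-\lambda_c)y_c-\psi$ is $t$-close whenever $0\le\psi\le(1-\lambda_c)f_c$.
\end{lemma}
\begin{proof}
Let $\delta=\sum_h(Wp_h-w_h-\phi_h)^+$ be the remaining shortfall. If its $h$-th term is positive, then all of the surplus of value $h$ has been used. Since $W\le n'\le n$, this implies
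\[
w_h+\phi_h=W\bar u_h+s_h+\sum_cf_{c,h}\ \ge\ \frac W{n'}(np_h-R_{0,h})+s_h\ \ge\ Wp_h-R_{0,h}+s_h.
\]
Thus $\delta\le r+\lVert s\rVert_1\le r+tW/4$.

The cohort is a sum of $t$-close vectors, so $|\phi|+\delta=\sum_h(Wp_h-w_h)^+\le tW$. Also, $\sum_h\min(w_h+\phi_h,Wp_h)=W-\delta$ and $|w+\phi|\ge W$. Therefore
\[
E(w+\phi)\le(1-t)(W+tW-\delta)-(W-\delta)=-t^2W+t\delta\le r-\tfrac34t^2W.
\]

For the last claim, let $Y=(1-\lambda_c)|y_c|$, which we may assume is positive. Every coordinate that $\psi$ decreases remains at least $Yp_h$, so \eqref{eq:shrink} applies.
\end{proof}

\subsection{The Full Algorithm}
It remains to turn the fractional removals into whole rows.

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE leaves $x_1,\dots,x_L$, threshold $t$
\STATE Find a largest $y_c\in\Y_c$ for each leaf. If $r=0$, keep every row and stop
\STATE If $n<2\rho$, pool every row and stop
\STATE Select blocks to obtain the rates $\lambda_c$, and compute the vectors $\phi_c$ from \eqref{eq:fill}
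\FOR{each leaf $c$}
\STATE If $\lambda_c=0$, keep $y_c-\lfloor\phi_c\rfloor$. If $\lambda_c=1$, keep nothing
\STATE If $0<\lambda_c<1$, keep the rounding of $(1-\lambda_c)y_c-\phi_c$ given by Lemma~\ref{lem:round}
\ENDFOR
\RETURN the kept parts
\end{algorithmic}
\caption{Growing a $t$-Close Pool}
\label{alg:greedy}
\end{algorithm}

\begin{thm}[An $O(mK/t^4)$-Approximation]
\label{thm:greedy}
Algorithm~\ref{alg:greedy} runs in polynomial time and returns a feasible filter with $|R|\le16r^*/t^2+2^{14}K/t^4$. The resulting partition has cost $O(mK/t^4)\cdot\OPT$.
\end{thm}
\begin{proof}
The bound on $|R|$ is immediate if the algorithm stops early. Otherwise, Lemmas~\ref{lem:round} and~\ref{lem:fill} show that every kept part lies in $\Y_c$. Before rounding, the pool is $R_0+w+\phi$. We now bound the rounding error.

Leaves with $\lambda_c=0$ have integer supplies, so for each $h$ at most one of them has a fractional $\phi_{c,h}$. Together they contribute an error of at most $K$.

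A leaf with $0<\lambda_c<1$ has $k_c\ge2$, so its blocks have size more than $B/2$. There are thus at most $2W/B$ such leaves. Each has an unselected block, and $|f_c|\le t|y_c|$, so the vector being rounded has size at least $(1-t)B/2$. If $t\le1/2$, this is at least $K/t$. If $t>1/2$, then $K/t<2K$. In both cases Lemma~\ref{lem:round} has error at most $2K$.

The total error is at most $K+4KW/B=K+t^2W/8$. Using $E(R_0)\le r$, we obtain
\[
E(R)\le r+\big(r-\tfrac34t^2W\big)+2K+\tfrac14t^2W=2r+2K-\tfrac12t^2W\le0.
\]
Finally, $|R|\le r+2W+K+W/8\le3W\le4\rho$, which is at most the stated bound. If $r=0$, the cost is zero. Otherwise $1\le r^*\le\OPT$, and Lemma~\ref{lem:filter} gives the ratio.
\end{proof}

Theorem~\ref{thm:greedy} gives a ratio that does not depend on the number of rows, in time polynomial in all of $n$, $m$, and $K$.

\section{Hardness of Approximation}
\label{sec:hardness}
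The convex hull picture also suggests how to build hard instances. Some leaves always hold the rows that would balance the pool, so we arrange for those leaves to be $t$-close only as long as they keep them.

\subsection{Categorical Attributes}
\begin{thm}[Hardness for the Equal Distance]
\label{thm:equal}
Fix a rational $t\in(0,1)$ and constants $\epsilon\in(0,1)$ and $c\ge0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for the equal distance has ratio $O(m^cK^{1-\epsilon})$ or $O(m^{1-\epsilon}K^c)$. Nor does any have ratio $O(n^{1-\epsilon})$, for any fixed $m\ge1$.
\end{thm}
\begin{proof}
Choose an integer $J\ge1$ with $t_0:=2J/(2J+1)>t$, and write $t/t_0=u/v$ with positive integers $u<v$. We first build a table for the threshold $t_0$ and then dilute it.

Take an instance of Theorem~\ref{thm:3part} with $q\ge2$, and multiply its numbers by $2Juq$. Let $T=(q-1)b$. The construction has two free parameters: the number of columns $m$, and a positive multiple $k$ of $u$.

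\medskip\noindent\textbf{The base table.}
There is one \emph{main} value and one \emph{item} value for each $i\in[3q]$. The leaves are of four kinds.
\begin{itemize}
\item The \emph{trigger} consists of $u$ main rows.
\item Each of $q-1$ \emph{bins} has one row of every item value, and some main rows.
\item For each $i$, there are $a_i-q+1$ \emph{stores}. Each has one row of item $i$, some main rows, and $T-a_i$ rows whose values occur only once in the table.
\item There are $2J$ types of \emph{vault}, arranged in $J$ pairs. Each type has $k-1$ values of its own and one value shared with its partner. There are $g$ vaults of each type, and each has one row of each of these $k$ values.
\end{itemize}
Let $S=qb+\sum_i(a_i-q+1)(T-a_i)$ be the number of non-main rows in bins and stores, and put
\[
\delta=\frac{S-T}{2J},\qquad g=8uqbSm,\qquad\Theta=kg+\delta,\qquad N=\Theta-T.
\]
Then $\delta$ is a positive multiple of $u$, and $\delta\le g$. We use $N$ main rows in all, so the base table has $n_0=N+S+2Jkg=(2J+1)\Theta$ rows. In particular, $(1-t_0)n_0=\Theta$.

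Since $a_i\ge2q$, the number of bins and stores is between $b$ and $qb$. Together they have $N+S-u$ rows, which is a multiple of $u$ and is at least $kg$. Distribute the main rows so that their sizes are multiples of $u$ differing by at most $u$. Each size $X$ then satisfies
\begin{equation}
\label{eq:sizes}
7uSmk\le\frac{kg}{qb}-u\le X\le\frac{N+S}{b}+u\le\frac{n_0}b .
\end{equation}

The \emph{weight} of a value is its number of rows in the base table. Thus item $i$ has weight $a_i$, and a vault value has weight $g$ or $2g$. The weight of a group is the total weight of the distinct values in it. The four kinds of leaf have weights
\[
\text{trigger: }\Theta-T,\qquad\text{bin: }\Theta+b,\qquad\text{store: }\Theta,\qquad\text{vault: }\Theta+g-\delta.
\]

Call a group \emph{full} if every value present in it has at least its base rate. The distance of a full group from the base rates is exactly the mass of the values it omits. Hence a full group of weight at least $\Theta$ is $t_0$-close. Vaults are full, since $1/k\ge2g/n_0$. A group without vault values is full if it has at most $n_0/b$ rows and at least half of them are main, because $N/n_0<1/2$ and its other values have weight at most $b$.

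\medskip\noindent\textbf{The final table.}
To each leaf of size $X$, add $(v-u)X/u$ rows of a single new \emph{neutral} value, which we assign weight zero. Now $n=n_0v/u$ and $tn=t_0n_0$. Padding a base group in this proportion multiplies its distance from the base rates by $u/v$, so a $t_0$-close group becomes $t$-close. Conversely, the values omitted by a nonempty $t$-close group account for at most $tn$ rows of the table. Therefore
\begin{equation}
\label{eq:weight}
\text{every nonempty $t$-close group has weight at least }n_0-tn=\Theta.
\end{equation}
Give each leaf its own nonzero symbol. A vault uses its symbol in all $m$ columns. Every other leaf uses its symbol in the first column and $0$ elsewhere.

\medskip\noindent\textbf{A partition of the items gives $\OPT\le6vq$.}
In the base table, pool the trigger. From the $j$-th bin, pool the $j$-th triple of items and $6u-3$ main rows. The pool has weight $N+(q-1)b=\Theta$, and so does the kept part of each bin. By \eqref{eq:sizes}, the pool and all kept parts are full. All parts have sizes divisible by $u$, so we can divide the neutral rows proportionally. The padded pool has at most $6vq$ rows, and they differ only in the first column.

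\medskip\noindent\textbf{If $\OPT<mk$, the items can be partitioned.}
Consider the filter that Lemma~\ref{lem:filter} obtains from an optimal solution. A vault has at least $k$ rows, each of which pays $m$ if it is pooled. A bin or store has at least $mk$ rows. So each of these leaves keeps a nonempty part, whose weight is at least $\Theta$ by \eqref{eq:weight}.

Apart from the main and neutral values, no value occurs twice in a leaf. It follows that stores and vaults give only main and neutral rows to the pool, and that each bin gives items of total weight at most $b$. By \eqref{eq:weight}, the trigger keeps nothing. The pool is therefore nonempty, and its distinct items have weight at least $\Theta-N=(q-1)b$. This forces the $q-1$ bins to give disjoint sets of items, each of sum exactly $b$. The remaining items also sum to $b$.

\medskip\noindent\textbf{Choosing the parameters.}
There is a number $M$, polynomial in the size of the instance and independent of $m$ and $k$, such that $6vq\le M$, $K\le Mk$, and $n\le Mmk$. Any ratio below $mk/M$ decides the instance. Fixing $m$ and taking $k$ of order $M^{3/\epsilon}$ rules out $O(n^{1-\epsilon})$ and $O(m^cK^{1-\epsilon})$. Taking $k=u$ and $m$ of order $M^{(c+2)/\epsilon}$ rules out $O(m^{1-\epsilon}K^c)$.
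\end{proof}

Theorem~\ref{thm:equal} shows that neither exponent in Theorem~\ref{thm:greedy} can be lowered, even at a polynomial price in the other parameter. For a fixed number of columns, it also shows that the trivial ratio $O(n)$ has the best possible exponent in $n$.

\subsection{Numerical Attributes and General Metrics}
The ordered distance is the usual choice for attributes such as salary. It also admits no logarithmic ratio. The next two theorems are proved in Appendix~\ref{sec:proofs}.

\begin{thm}[Hardness for the Ordered Distance]
\label{thm:ordered}
Fix a rational $t\in(0,1)$ and $\epsilon\in(0,1)$. Under the ordered distance, approximation within $n^{1-\epsilon}$ is NP-hard, even when $K\le n^\epsilon$ and every value occurs in the table.
\end{thm}

\begin{thm}[Hardness for General Metrics]
\label{thm:general}
Fix a rational $t\in(0,1)$, let $m=1$, and let the metric be part of the input. There is $\gamma>0$ such that the following hold for every $\epsilon\in(0,1)$.
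\begin{enumerate}
\item[(a)] Approximation within $n^{1-\epsilon}$ is NP-hard, even when $K\le n^\epsilon$.
\item[(b)] It is NP-hard to distinguish tables with a $t$-close partition of cost at most $n^\epsilon$ from tables in which every $(t+\gamma)$-close partition costs more than $\gamma n$.
\end{enumerate}
\end{thm}

Part (a) says that our algorithms have no analogue for arbitrary metrics. Part (b) says that, for such metrics, the hardness survives a constant relaxation of the privacy requirement.

\subsection{Discussion and Future Work}
Balanced filtering repairs a fractional pool cheaply under any metric. The hardness of $t$-closeness comes from the need to move whole rows out of leaves that are near the threshold, into a pool that is also near it. The equal distance permits a ratio independent of $n$ because a leaf can always be rounded within $O(K/t)$ rows (Lemma~\ref{lem:round}). We leave open the optimal dependence on $t$, whether the additive term in Theorem~\ref{thm:additive} can be made linear in $K$, and the approximability of the ordered distance with a fixed number of columns.

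\appendix
\section{Omitted Proofs}
\label{sec:proofs}
We repeatedly use the fact that a group containing all but a $\nu$ fraction of the table is within total variation distance $\nu$ of $p$.

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Take an instance of Theorem~\ref{thm:3part}. Let $Q=\lceil4(6q+1)/(1-t)\rceil$ and $a_0=Q(b+1)$. For $0\le i\le3q$, set
\[
P_0=0,\qquad P_{i+1}=P_i+a_i,\qquad F_i=(2i+1)/Q.
\]
Write $\Lambda=P_{3q+1}$. The sensitive values are $0,\dots,H$, where $H=\lceil4\Lambda/(t(1-t))\rceil$. Let $m\ge4Q$ be a multiple of $Q$, and put $X=(b+1)m$ and $n=QXH^2$.

Call a vector \emph{near} if it is supported on $P_0,\dots,P_{3q+1}$. Its \emph{offsets} and its \emph{load} are
\[
D_i(y)=\sum_{j\le i}y_{P_j}-|y|F_i\quad(0\le i\le3q),\qquad \ell(y)=\sum_{i=0}^{3q}a_i|D_i(y)|.
\]
A near vector is determined linearly by its size and offsets. It is a nonnegative integer vector whenever its size is a positive multiple of $Q$ and its offsets lie in $\{-1,0,1\}$.

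\medskip\noindent\textbf{The table.}
Choose a nonnegative multiple $\pi$ of $1/n$ such that $\eta=tH-\pi(H-\Lambda)$ satisfies $|\eta X-b-\frac12|\le\frac18$. This is possible because $tHX>b+1$ and each step of $\pi$ changes $\eta X$ by at most $1/8$. Since $\eta>0$, we have $\pi\le4t/(3+t)$, and hence $1-\pi-F_{3q}\ge(1-t)/2\ge1/Q$.

Let $p'$ be the distribution whose cumulative distribution function equals $F_i$ on $[P_i,P_{i+1})$ and $1-\pi$ on $[\Lambda,H)$. Start with the rows $np'$, which include at least $n/Q=XH^2$ rows of each value $P_i$. From them, form $q$ \emph{bins} of size $X$ with zero offsets, and one \emph{trigger} of size $Q$ with offsets $(0,1,\dots,1)$. All other rows form the \emph{far leaf}. Relabel at most $H$ far rows of value $\Lambda$ so that every value occurs.

The bins and the trigger differ from one another only in the first column. The far leaf differs from them in all $m$ columns. It omits at most a $1/H\le t$ fraction of the table, so it is $t$-close.

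Under the ordered distance, $H\cdot\EMD$ is the $\ell_1$ distance between cumulative distribution functions \cite{LLV}. For a nonzero near vector, this gives $H\cdot\EMD(y/|y|,p')=\ell(y)/|y|+\pi(H-\Lambda)$. Replacing $p'$ by $p$ changes the left side by at most $H^2/n\le1/(8X)$. Thus
\begin{equation}
\label{eq:load}
\ell(y)\le\Big(b+\frac14\Big)\frac{|y|}X\quad\Longrightarrow\quad y\text{ is $t$-close}\quad\Longrightarrow\quad\ell(y)\le\Big(b+\frac34\Big)\frac{|y|}X.
\end{equation}

\medskip\noindent\textbf{A partition of the items gives $\OPT\le(q+1)Q$.}
From bin $j$, pool $Q$ rows whose offsets are $-1$ on the $j$-th triple and $0$ elsewhere. The kept part has size $X-Q$ and load $b$. It is $t$-close by \eqref{eq:load}, since $X\ge(4b+1)Q$. After we add the trigger, the pool has load zero.

\medskip\noindent\textbf{If $\OPT<m$, the items can be partitioned.}
Take the filter from Lemma~\ref{lem:filter}. Its pool has fewer than $m$ rows and contains no far row. By \eqref{eq:load}, the pool and the kept part of the trigger have load less than $1$, and the kept part of each bin has load less than $b+1$.

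An integer near vector whose size is not divisible by $Q$ has $|D_0|\ge1/Q$, and so has load at least $b+1$. All of these groups therefore have sizes divisible by $Q$, and hence integer offsets. It follows that the pool and the kept part of the trigger have zero offsets, and that each bin keeps a load of at most $b$.

Offsets are additive, so for every $i\ge1$ the values of $D_i$ on the kept parts of the bins sum to $1$. Assign item $i$ to a bin where $D_i\ne0$. Each bin receives items of sum at most $b$, and hence exactly $b$.

Finally, $K$, $n/m$, and $(q+1)Q$ are polynomial in the size of the instance and do not depend on $m$. Taking $m$ to be a sufficiently large polynomial proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take an instance of Theorem~\ref{thm:gap} with $F>k$ triples. Both constructions have two leaves.

\medskip\noindent\textbf{Part (a).}
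The values are the triples, the elements, and two further values $A$ and $Z$. Let $\theta=(1+t)/2$. The distance is $\theta$ between $A$ and $Z$, and between a triple and each of its elements. All other distances are $1$. This is a metric because $\theta\ge1/2$.

Let $X$ be a sufficiently large polynomial in $F$, and let $\xi=(1-\theta)/(9X)$. Define $\pi>0$ by $\theta(\pi+k/X)=t-\xi$. Let $p'$ have mass $1/(3X)$ on each element, mass $\pi$ on $Z$, and the remaining mass, which is at least $1-t/\theta$, on $A$.

Put $n=3CFX$, where $C$ is a sufficiently large integer depending only on $t$. The table has $n/(3X)$ rows of each element, one row of each triple, and $\lfloor\pi n\rfloor$ rows of $Z$. The rest have value $A$. Then $\EMD(p,p')\le F/n\le\xi$. The first leaf consists of the triple rows and $X-k$ rows of $A$. The second leaf holds everything else.

Suppose that $k$ triples are disjoint. Keep them in the first leaf, along with its rows of $A$. This group is at distance $t-\xi$ from $p'$, so it is $t$-close. Pool the other triples with $Y=\lceil2(F+1)/t\rceil$ rows of the second leaf, of which $\lfloor\pi Y\rfloor$ have value $Z$ and the rest have value $A$. The pool is within $(F+1)/Y+k/X+\xi\le t$ of $p$. The rest of the second leaf omits at most a $t$ fraction of the table. Hence $\OPT=O(F)$.

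Suppose instead that no $k$ triples are disjoint, and transport the distribution of any nonempty subset of the first leaf to $p'$. If the subset has at most $k$ triples, then some element is uncovered, and mass $1/(3X)$ travels distance $1$. If it has more, then the mass that leaves triples and does not reach elements is at least
\[
\frac{k+1}{X+F}-\frac kX\ge\frac1{3X},
\]
and this mass also travels distance $1$. All mass reaching $Z$ or an element travels at least $\theta$. The distance to $p'$ is therefore at least $t-\xi+3\xi$, and the distance to $p$ exceeds $t$. So the first leaf is pooled entirely, and $\OPT\ge X=n/(3CF)$. Since $K=O(F)$, part (a) follows.

\medskip\noindent\textbf{Part (b).}
Let $\kappa=\min(1-t,t/2)$, $\gamma=\kappa\sigma/100$, $\theta=t-\gamma$, and $\theta'=t+\kappa$. The first leaf has $k$ rows of a \emph{trigger} value. All rows of the second leaf have distinct values. It has one row for each triple, $M$ \emph{clients} for each element, and $3kM$ \emph{home} rows. We take $M$ to be a polynomial in $F$ large enough that $k+F\le\gamma n$ and $2k\le n^\epsilon<\gamma n$.

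The distance is $\theta$ between the trigger and each home value, and between a triple and each client of its elements. All other distances are $\theta'$. This is a metric because $\theta'\le2\theta$. An unused value at distance $1$ from all others makes the diameter $1$. Let $p'$ be uniform on the client and home values, so that $\EMD(p,p')\le\gamma$.

If $k$ triples are disjoint, pool them with the first leaf. The pool is at distance $\theta$ from $p'$, so it is $t$-close. The rest of the table is also $t$-close, and the cost is $2k$.

Suppose instead that at most $(1-\sigma)k$ triples are pairwise disjoint. Then any $j$ triples cover at most $2j+(1-\sigma)k$ elements, because in any ordering the triples that add three new elements are pairwise disjoint.

Consider a nonempty group of at most $\gamma n$ rows, and transport its distribution to $p'$. The mass that stays in place is at most $\gamma n/(6kM)\le2\gamma$. If mass $\mu$ travels distance $\theta$, then the transport costs at least $\theta+(\theta'-\theta)(1-\mu)-2\gamma$. Thus, if $\mu\le1-\sigma/18$ in an optimal transport, the group's distance to $p$ is at least
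\[
t+\kappa\sigma/18-4\gamma>t+\gamma.
\]

A nonempty subset of the first leaf has $\mu\le1/2$. So in any $(t+\gamma)$-close partition, the pool contains all $k$ trigger rows. Say that it also contains $j$ triples. If $j\le(1+\sigma/4)k$, they cover at most $(3-\sigma/2)k$ elements, and $\mu\le1-\sigma/12$. Otherwise, the trigger has share at most $1/(2+\sigma/4)\le1/2-\sigma/18$, and the clients receive mass $1/2$, so $\mu\le1-\sigma/18$. In both cases a pool of at most $\gamma n$ rows fails to be $(t+\gamma)$-close. The cost therefore exceeds $\gamma n$.
\end{proof}
\end{document}
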